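\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Gauss}{\mathrm{Gauss}}
\newcommand{\SymHS}{\mathrm{SymHS}(\Hcal)_{<I}}
\newcommand{\SymTr}{\mathrm{SymTr}(\Hcal)_{<I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dettwo}{\operatorname{det}_2}
\newcommand{\dlog}{d^1_{\mathrm{logdet}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Geometric Jensen--Shannon Divergence on Hilbert Space\\
via One-Dimensional Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

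\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the formulas of Minh and Nielsen for the
geometric mixture and the geometric Jensen--Shannon divergence of two equivalent
Gaussian measures on a Hilbert space. We choose coordinates that are independent
under both measures and multiply the one-dimensional identities. This treats
Hilbert--Schmidt perturbations of the covariance directly, with no trace class
approximation and no infinite-dimensional Gaussian integral to evaluate. We also
prove that the regularized divergence converges to the exact one for arbitrary
means, which Minh and Nielsen showed for zero means.
\end{abstract}

\section{Introduction}

We begin with the definitions. For probability measures $P\ll Q$, the
Kullback--Leibler divergence is $\KL(P\|Q)=\int\log\frac{dP}{dQ}\,dP$. The
Jensen--Shannon divergence \cite{Lin} averages the divergences of two measures
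from their arithmetic mean. Nielsen \cite{Nielsen19} introduced a variant that
uses the geometric mean.

\medskip\noindent
\textbf{Geometric mixture and divergence.}
Let $\mu_0\sim\mu_1$ be equivalent probability measures with densities $p_0,p_1$
with respect to a measure $\mu_*$. For $\alpha\in[0,1]$, their \emph{geometric
mixture} $(\mu_0\mu_1)^G_\alpha$ has the $\mu_*$-density
\[
(p_0p_1)^G_\alpha=\frac{p_0^{1-\alpha}p_1^{\alpha}}{Z^G_\alpha(p_0:p_1)},
\qquad
Z^G_\alpha(p_0:p_1)=\int p_0^{1-\alpha}p_1^{\alpha}\,d\mu_* ,
\]
and their \emph{geometric Jensen--Shannon divergence} is
\[
\JS_{G_\alpha}(\mu_0\|\mu_1)
=(1-\alpha)\KL\big(\mu_0\|(\mu_0\mu_1)^G_\alpha\big)
+\alpha\KL\big(\mu_1\|(\mu_0\mu_1)^G_\alpha\big).
\]
Because the exponents add up to one, neither the mixture nor the divergence
depends on $\mu_*$.

\medskip\noindent
\textbf{Earlier work on Gaussian measures.}
On $\R^n$ the geometric mixture of two Gaussians is Gaussian, and the divergence
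has a closed form \cite{Nielsen19}; see also \cite{Nielsen25}. Minh and Nielsen
\cite[Theorems 3--5]{MN} extended both facts to equivalent Gaussian measures on
a Hilbert space and obtained the divergence as a limit of regularized ones.
Their proof starts from Minh's formulas \cite{Minh21} for the Radon--Nikodym
density and the KL divergence. When the covariances are trace class
perturbations of that of $\mu_*$, they compute $Z^G_\alpha$ by a Gaussian
integral and Vitali's theorem. They reach Hilbert--Schmidt perturbations by
approximation, which rests on a long computation of the $L^2$ inner product of
two log-densities \cite[Proposition 3]{MN}. The number $Z^G_\alpha$ also occurs,
in another form, in the formula for the R\'enyi divergence in \cite{Minh21}.

\medskip\noindent
\textbf{The present proof.}
Two observations remove the integral and the approximation. First, the
covariances of $\mu_0,\mu_1,\mu_*$ cannot in general be diagonalized together,
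but those of $\mu_0,\mu_1$ and the proposed mixture $\mu_\alpha$ can. Second, it
is enough to show that
\[
\Big(\frac{d\mu_0}{d\mu_\alpha}\Big)^{1-\alpha}
\Big(\frac{d\mu_1}{d\mu_\alpha}\Big)^{\alpha}
\quad\text{is constant,}
\]
a statement in which $\mu_*$ does not appear. In the common coordinates this
function is a product of constants, one for each coordinate, and their product
is $Z^G_\alpha$. The same coordinates give the two KL divergences. No result of
\cite{MN} or \cite{Minh21} is assumed.

The tools are classical. Likelihood ratios as infinite products go back to
Kakutani \cite{Kakutani}, and passing to coordinates that are independent under
two Gaussian measures is a standard device in the study of their equivalence
\cite{RV,Shepp,Bogachev}. The density formula of \cite{Minh21} is a product of
this kind. For the regularized divergence we use the conjugation introduced in
\cite{Minh21} and employed in \cite{MN}, and we apply it to the means as well.

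\section{Background on Gaussian measures in infinite dimensions}

Let $\Hcal$ be a real separable Hilbert space, of finite or infinite dimension.
As in \cite{MN}, $\SymHS$ denotes the set of self-adjoint Hilbert--Schmidt
operators $S$ with $I-S$ strictly positive, and $\SymTr$ denotes its trace class
elements. Since $S$ is compact, $I-S$ is then \emph{positive definite}, that is,
positive with a bounded inverse. For $M$ positive definite and $c>0$,
\begin{equation}\label{eq:inverse}
M^{-1}-c^{-1}I=-c^{-1}M^{-1}(M-cI).
\end{equation}
Hence, if two positive definite operators differ from $cI$ by Hilbert--Schmidt
(or trace class) operators, so does each weighted harmonic mean
$[(1-\alpha)M_0^{-1}+\alpha M_1^{-1}]^{-1}$ of them.

\medskip\noindent
\textbf{Equivalent Gaussian measures.}
Fix $\mu_*=\Ncal(m_*,C_*)$ with $\ker C_*=\{0\}$, and let $\Gauss(\Hcal,\mu_*)$
be the set of Gaussian measures equivalent to $\mu_*$. They all have the same
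null sets, so ``a.e.'' is unambiguous. This set has the following classical
parametrization.

\begin{theorem}[Feldman--H\'ajek \cite{Feldman,Hajek}; see \cite{Bogachev,DPZ}]
\label{thm:FH}
A Gaussian measure $\Ncal(m,C)$ belongs to $\Gauss(\Hcal,\mu_*)$ if and only if
\[
m=m_*+C_*^{1/2}u,\qquad C=C_*^{1/2}RC_*^{1/2},\qquad R=I-S,
\]
for some $u\in\Hcal$ and $S\in\SymHS$.
\end{theorem}

We call $(u,R)$ the \emph{parameters} of the measure; thus $u=C_*^{-1/2}(m-m_*)$.

\medskip\noindent
\textbf{White noise.}
Let $(e_j)$ be an orthonormal basis with $C_*e_j=c_je_j$, and let $P_N$ be the
orthogonal projection onto the span of $e_1,\dots,e_N$. The functions
$\xi_j(x)=c_j^{-1/2}\la x-m_*,e_j\ra$ generate the Borel $\sigma$-algebra and
are independent standard normal variables under $\mu_*$. Put
\[
X_N(x)=C_*^{-1/2}P_N(x-m_*),\qquad W_z=\sum_j\la z,e_j\ra\,\xi_j\quad(z\in\Hcal).
\]
The terms of the series are independent and centered, with summable variances.
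So its partial sums $W_{P_Nz}=\la X_N,z\ra$ converge a.e.\ and in $L^2(\mu_*)$,
and $z\mapsto W_z$ is a linear isometry of $\Hcal$ into $L^2(\mu_*)$.

\medskip\noindent
\textbf{Determinants.}
Let $T$ have eigenvalues $\tau_k$. The Fredholm determinant, for $T$ trace
class, and the Hilbert--Carleman determinant, for $T$ Hilbert--Schmidt, are
\[
\det(I+T)=\prod_k(1+\tau_k),\qquad \dettwo(I+T)=\prod_k(1+\tau_k)e^{-\tau_k}.
\]
We use the following standard facts \cite{Simon}. Both determinants are
invariant under similarity, $\det$ is multiplicative, $T\mapsto\dettwo(I+T)$ is
continuous in the Hilbert--Schmidt norm, and
\begin{equation}\label{eq:dettwo}
\dettwo(I+T)=\det(I+T)\,e^{-\tr T}\qquad\text{for $T$ trace class.}
\end{equation}

\section{Geometric Mixture and Divergence of Equivalent Gaussian Measures}

Let $\mu_i=\Ncal(m_i,C_i)\in\Gauss(\Hcal,\mu_*)$, $i=0,1$, have parameters
$(u_i,R_i)$, where $R_i=I-S_i$, and densities $p_i=d\mu_i/d\mu_*$. For
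$\alpha\in[0,1]$ define $R_\alpha$ and $u_\alpha$ by
\begin{equation}\label{eq:interp}
R_\alpha^{-1}=(1-\alpha)R_0^{-1}+\alpha R_1^{-1},\qquad
R_\alpha^{-1}u_\alpha=(1-\alpha)R_0^{-1}u_0+\alpha R_1^{-1}u_1,
\end{equation}
and put
\[
S_\alpha=I-R_\alpha,\quad m_\alpha=m_*+C_*^{1/2}u_\alpha,\quad
C_\alpha=C_*^{1/2}R_\alpha C_*^{1/2},\quad \mu_\alpha=\Ncal(m_\alpha,C_\alpha).
\]
Let $A=R_1^{-1/2}(S_1-S_0)R_1^{-1/2}$. This operator is self-adjoint and
Hilbert--Schmidt, and $I+A=R_1^{-1/2}R_0R_1^{-1/2}$. The next two theorems are
Theorems 3 and 4 of \cite{MN}.

\begin{theorem}[\textbf{Geometric mixture}]\label{thm:mixture}
We have $S_\alpha\in\SymHS$, $\mu_\alpha\in\Gauss(\Hcal,\mu_*)$ and
$(p_0p_1)^G_\alpha=d\mu_\alpha/d\mu_*$. Moreover,
\begin{align}\label{eq:Z}
Z^G_\alpha(p_0:p_1)
&=\det\big[(1-\alpha)(I+A)^{-\alpha}+\alpha(I+A)^{1-\alpha}\big]^{-1/2}\\
&\quad\times\exp\Big(\tfrac12\|R_\alpha^{-1/2}u_\alpha\|^2
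-\tfrac{1-\alpha}{2}\|R_0^{-1/2}u_0\|^2
-\tfrac{\alpha}{2}\|R_1^{-1/2}u_1\|^2\Big).\nonumber
\end{align}
If $S_0,S_1\in\SymTr$, then
\begin{align}\label{eq:density}
(p_0p_1)^G_\alpha=(\det R_\alpha)^{-1/2}\exp\Big(
&-\tfrac12\lim_N\la X_N,S_\alpha R_\alpha^{-1}X_N\ra\\
&+\lim_N\la X_N,R_\alpha^{-1}u_\alpha\ra
-\tfrac12\|R_\alpha^{-1/2}u_\alpha\|^2\Big),\nonumber
\end{align}
where both limits exist in $L^2(\mu_*)$.
\end{theorem}

\begin{theorem}[\textbf{Closed form of the divergence}]\label{thm:JS}
With the weights $w_0=1-\alpha$ and $w_1=\alpha$,
\begin{equation}\label{eq:JS}
\JS_{G_\alpha}(\mu_0\|\mu_1)=\sum_{i=0}^1\frac{w_i}{2}
\Big(\|C_\alpha^{-1/2}(m_i-m_\alpha)\|^2-\log\dettwo(R_\alpha^{-1}R_i)\Big).
\end{equation}
If $S_0,S_1\in\SymTr$, then
\begin{align}\label{eq:JStrace}
\JS_{G_\alpha}(\mu_0\|\mu_1)
&=\sum_{i=0}^1\frac{w_i}{2}\|C_\alpha^{-1/2}(m_i-m_\alpha)\|^2
-\frac12\log\frac{(\det R_0)^{1-\alpha}(\det R_1)^{\alpha}}{\det R_\alpha}\\
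&\quad+\frac12\tr\big[R_\alpha^{-1}(S_\alpha-(1-\alpha)S_0-\alpha S_1)\big].
\nonumber
\end{align}
\end{theorem}

For $\Hcal=\R^n$ and $\mu_*=\Ncal(0,I)$ the parameters are the mean and the
covariance themselves, and \eqref{eq:JStrace} is the formula of \cite{Nielsen19}.

\section{The Regularized Divergence and Its Limit}

\textbf{Log-Det divergence.}
Let $\gamma>0$, and let $M,M'$ be positive definite operators that differ from
$\gamma I$ by trace class operators. Then $M^{-1}M'-I$ is trace class. The
extended trace and determinant in Minh's Log-Det divergence \cite{Minh17}
therefore reduce to the ordinary ones, and
\begin{equation}\label{eq:logdet}
\dlog[M',M]=\tr(M^{-1}M'-I)-\log\det(M^{-1}M')=-\log\dettwo(M^{-1}M').
\end{equation}

\noindent
\textbf{Regularization.}
For arbitrary Gaussian measures $\mu_i=\Ncal(m_i,C_i)$ on $\Hcal$, Minh and
Nielsen \cite[Definition 1]{MN} set
\[
C_{\alpha,\gamma}^{-1}=\sum_{i=0}^1w_i(C_i+\gamma I)^{-1},\qquad
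C_{\alpha,\gamma}^{-1}m_{\alpha,\gamma}=\sum_{i=0}^1w_i(C_i+\gamma I)^{-1}m_i,
\]
\begin{equation}\label{eq:JSreg}
\JS^\gamma_{G_\alpha}(\mu_0\|\mu_1)=\sum_{i=0}^1\frac{w_i}{2}
\Big(\|C_{\alpha,\gamma}^{-1/2}(m_i-m_{\alpha,\gamma})\|^2
+\dlog[C_i+\gamma I,C_{\alpha,\gamma}]\Big).
\end{equation}
This is well defined, since $C_{\alpha,\gamma}-\gamma I$ is trace class by
\eqref{eq:inverse}. The case $m_0=m_1=0$ of the next theorem is
\cite[Theorem 5]{MN}.

\begin{theorem}[\textbf{Vanishing regularization}]\label{thm:limit}
For all equivalent Gaussian measures $\mu_0\sim\mu_1$ on $\Hcal$ and all
$\alpha\in[0,1]$,
\[
\lim_{\gamma\to0^+}\JS^\gamma_{G_\alpha}(\mu_0\|\mu_1)=\JS_{G_\alpha}(\mu_0\|\mu_1).
\]
\end{theorem}

\section{Proofs of the Theorems}

\subsection{Radon--Nikodym density in independent coordinates}

We need one lemma. It rests on L\'evy's upward theorem
\cite[Theorem 14.2]{Williams}: if $f$ is integrable and the $\sigma$-algebras
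$\Fcal_n$ increase, then $\E[f\mid\Fcal_n]\to\E[f\mid\sigma(\bigcup_n\Fcal_n)]$
almost surely.

\begin{lemma}\label{lem:product}
Let $\mu,\mu'\in\Gauss(\Hcal,\mu_*)$ have parameters $(u,R)$ and $(u',R')$. Let
$(z_k)$ be nonzero vectors with dense span such that
$\la z_j,Rz_k\ra=\la z_j,R'z_k\ra=0$ for $j\ne k$. Let $g_k$ and $g_k'$ be the
densities on $\R$ of $\Ncal(\la u,z_k\ra,\la z_k,Rz_k\ra)$ and
$\Ncal(\la u',z_k\ra,\la z_k,R'z_k\ra)$. Then
\[
\frac{d\mu}{d\mu'}=\prod_k\frac{g_k(W_{z_k})}{g'_k(W_{z_k})}\quad\text{a.e.},
\qquad
\KL(\mu\|\mu')=\sum_k\KL(g_k\|g_k').
\]
\end{lemma}

\begin{proof}
Under $\mu$, the continuous affine function $W_{P_Nz}$ has the law
$\Ncal(\la u,P_Nz\ra,\la P_Nz,RP_Nz\ra)$. Its a.e.\ limit $W_z$ therefore has
the law $\Ncal(\la u,z\ra,\la z,Rz\ra)$. By linearity in $z$, the $W_{z_k}$ are
jointly Gaussian and uncorrelated. So they are independent with densities $g_k$
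under $\mu$, and likewise independent with densities $g'_k$ under $\mu'$.

Put $f=d\mu/d\mu'$ and $\Fcal_n=\sigma(W_{z_1},\dots,W_{z_n})$. By the previous
paragraph, the $n$th partial product $f_n$ is the density of $\mu$ with respect
to $\mu'$ on $\Fcal_n$, that is, $f_n=\E_{\mu'}[f\mid\Fcal_n]$. The span of the
$z_k$ is dense, so each $\xi_j=W_{e_j}$ is a limit of linear combinations of the
$W_{z_k}$ in $L^2(\mu_*)$, and a.e.\ along a subsequence. Hence the $\Fcal_n$
generate the Borel $\sigma$-algebra up to null sets, and $f_n\to f$ a.e.\ by
L\'evy's theorem.

The function $t\log t$ is convex and bounded below. Jensen's inequality gives
$\int f_n\log f_n\,d\mu'\le\int f\log f\,d\mu'$, and by Fatou's lemma the left
side then converges to the right side. The left side is
$\sum_{k\le n}\KL(g_k\|g'_k)$ and the right side is $\KL(\mu\|\mu')$.
\end{proof}

\subsection{Proof for the geometric mixture}\label{sec:mixture}

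\begin{proof}[Proof of Theorem \ref{thm:mixture}]
By \eqref{eq:inverse}, $S_\alpha$ lies in $\SymHS$, and in $\SymTr$ if $S_0$ and
$S_1$ do. Thus $\mu_\alpha\in\Gauss(\Hcal,\mu_*)$.

\medskip\noindent
\textbf{Common coordinates.}
Choose an orthonormal basis $(\phi_k)$ with $(I+A)\phi_k=\lambda_k\phi_k$. Then
$\lambda_k>0$ and $\sum_k(\lambda_k-1)^2<\infty$. Put $B=R_1^{1/2}$ and let
$t\in\{0,\alpha,1\}$. Since $R_0=B(I+A)B$, the first equation in
\eqref{eq:interp} says that
\begin{equation}\label{eq:diag}
R_t=BD_tB,\qquad\text{where}\quad D_t\phi_k=s_{t,k}\phi_k,\quad
\frac1{s_{t,k}}=\frac{1-t}{\lambda_k}+t .
\end{equation}
The vectors $z_k=B^{-1}\phi_k$ have dense span, and \eqref{eq:diag} gives
\begin{equation}\label{eq:parseval}
\la z_j,R_tz_k\ra=s_{t,k}\delta_{jk},\qquad
\|R_t^{-1/2}u\|^2=\sum_k\frac{\la u,z_k\ra^2}{s_{t,k}}\quad(u\in\Hcal).
\end{equation}
So Lemma~\ref{lem:product} applies with these $z_k$ to any two of
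$\mu_0,\mu_\alpha,\mu_1$. The one-dimensional densities $g_{t,k}$ are those of
$\Ncal(v_{t,k},s_{t,k})$, where $v_{t,k}=\la u_t,z_k\ra$.

\medskip\noindent
\textbf{One coordinate.}
Fix $k$ and drop it from the notation. We have
\[
\log g_t(y)=-\frac{1}{2s_t}\,y^2+\frac{v_t}{s_t}\,y
-\frac12\Big(\frac{v_t^2}{s_t}+\log(2\pi s_t)\Big).
\]
The coefficient $1/s_t$ is affine in $t$ by \eqref{eq:diag}, and
$v_t/s_t=\la R_t^{-1}u_t,B\phi\ra$ is affine in $t$ by \eqref{eq:interp}. Hence
$y$ cancels from $(1-\alpha)\log g_0+\alpha\log g_1-\log g_\alpha$, leaving
\begin{equation}\label{eq:scalar}
\Big(\frac{g_0}{g_\alpha}\Big)^{1-\alpha}\Big(\frac{g_1}{g_\alpha}\Big)^{\alpha}
=h(\lambda)^{-1/2}\exp\Big(\frac{v_\alpha^2}{2s_\alpha}
-(1-\alpha)\frac{v_0^2}{2s_0}-\alpha\frac{v_1^2}{2s_1}\Big),
\end{equation}
where $h(\lambda)=s_0^{1-\alpha}s_1^{\alpha}/s_\alpha
=(1-\alpha)\lambda^{-\alpha}+\alpha\lambda^{1-\alpha}$.

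\medskip\noindent
\textbf{All coordinates.}
Since $h>0$, $h(1)=1$ and $h'(1)=0$, we have $\sum_k|h(\lambda_k)-1|<\infty$ and
$\prod_kh(\lambda_k)=\det h(I+A)\in(0,\infty)$. By \eqref{eq:parseval},
$\sum_kv_{t,k}^2/s_{t,k}=\|R_t^{-1/2}u_t\|^2$. The product over $k$ of the
constants in \eqref{eq:scalar} is therefore the right side of \eqref{eq:Z}; call
it $Z$. Evaluate \eqref{eq:scalar} at $y=W_{z_k}$ and multiply over $k$. By
Lemma~\ref{lem:product},
\[
\Big(\frac{d\mu_0}{d\mu_\alpha}\Big)^{1-\alpha}
\Big(\frac{d\mu_1}{d\mu_\alpha}\Big)^{\alpha}=Z,
\qquad\text{that is,}\qquad
p_0^{1-\alpha}p_1^\alpha=Z\,\frac{d\mu_\alpha}{d\mu_*}\quad\text{a.e.}
\]
As $\mu_\alpha$ has mass one, $Z=Z^G_\alpha(p_0:p_1)$ and
$(p_0p_1)^G_\alpha=d\mu_\alpha/d\mu_*$.

\medskip\noindent
\textbf{The explicit density.}
It remains to write $d\mu_\alpha/d\mu_*$ in the form \eqref{eq:density} when
$S_\alpha$ is trace class. Let $(\psi_k)$ be an orthonormal basis with
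$R_\alpha\psi_k=\rho_k\psi_k$. The operator $T=S_\alpha R_\alpha^{-1}$ has the
absolutely summable eigenvalues $\tau_k=1/\rho_k-1$. Lemma~\ref{lem:product},
applied to $\mu_\alpha$, $\mu_*$ and $(\psi_k)$, gives
\[
\log\frac{d\mu_\alpha}{d\mu_*}=\sum_k\Big(-\frac12\log\rho_k
-\frac12\tau_kW_{\psi_k}^2+\frac{\la u_\alpha,\psi_k\ra}{\rho_k}W_{\psi_k}
-\frac{\la u_\alpha,\psi_k\ra^2}{2\rho_k}\Big)\quad\text{a.e.}
\]
Each of the four series converges in $L^2(\mu_*)$. The first, third and fourth
have the sums $-\frac12\log\det R_\alpha$,
$W_{R_\alpha^{-1}u_\alpha}=\lim_N\la X_N,R_\alpha^{-1}u_\alpha\ra$ and
$-\frac12\|R_\alpha^{-1/2}u_\alpha\|^2$. For the second, note that
$\la X_N,TX_N\ra=\sum_k\tau_kW_{P_N\psi_k}^2$ and
\[
\|W_a^2-W_b^2\|_{L^2}\le\|W_{a-b}\|_{L^4}\|W_{a+b}\|_{L^4}
=\sqrt3\,\|a-b\|\,\|a+b\|.
\]
By dominated convergence,
\[
\Big\|\la X_N,TX_N\ra-\sum_k\tau_kW_{\psi_k}^2\Big\|_{L^2}
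\le2\sqrt3\sum_k|\tau_k|\,\|P_N\psi_k-\psi_k\|\longrightarrow0 .
\]
This proves \eqref{eq:density}.
\end{proof}

\begin{remark}
Apart from parametrizing $\mu_0$ and $\mu_1$, Theorem~\ref{thm:FH} was used only
to see that $\mu_\alpha\sim\mu_*$, and this can also be checked directly. The
mixture $\nu=(\mu_0\mu_1)^G_\alpha$ is equivalent to $\mu_*$, and by
Lemma~\ref{lem:product} its $\mu_1$-density is proportional to
$\prod_k(g_{0,k}/g_{1,k})^{1-\alpha}(W_{z_k})$. The factors are independent
under $\mu_1$. Integrating out those with $k>n$ and using \eqref{eq:scalar}, we
find that $W_{z_1},\dots,W_{z_n}$ are independent under $\nu$, with densities
$g_{\alpha,k}$. By linearity and density, every $W_z$ has the law
$\Ncal(\la u_\alpha,z\ra,\la z,R_\alpha z\ra)$ under $\nu$. Since
$W_{C_*^{1/2}a}(x)=\la x-m_*,a\ra$ for $a\in\Hcal$, this means $\nu=\mu_\alpha$.
\end{remark}

\subsection{Proof of the closed form of the divergence}

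\begin{proof}[Proof of Theorem \ref{thm:JS}]
Keep the coordinates $z_k$ of Section~\ref{sec:mixture} and fix $i\in\{0,1\}$.
With $r_k=s_{i,k}/s_{\alpha,k}$, the one-dimensional divergences are
\[
\KL(g_{i,k}\|g_{\alpha,k})=\frac{(v_{i,k}-v_{\alpha,k})^2}{2s_{\alpha,k}}
+\frac12(r_k-1-\log r_k).
\]
The $r_k$ are the eigenvalues of $R_\alpha^{-1}R_i=B^{-1}D_\alpha^{-1}D_iB$, and
$R_\alpha^{-1}R_i-I=R_\alpha^{-1}(S_\alpha-S_i)$ is Hilbert--Schmidt. Summing
over $k$, by Lemma~\ref{lem:product} and \eqref{eq:parseval},
\begin{equation}\label{eq:KL}
\KL(\mu_i\|\mu_\alpha)=\tfrac12\|R_\alpha^{-1/2}(u_i-u_\alpha)\|^2
-\tfrac12\log\dettwo(R_\alpha^{-1}R_i).
\end{equation}
We rewrite the first term by a polar decomposition, as in \cite{MN}. The
operator $R_\alpha^{1/2}C_*^{1/2}$ is injective with dense range and has modulus
$C_\alpha^{1/2}$, so it equals $UC_\alpha^{1/2}$ with $U$ unitary. Taking
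adjoints gives $C_*^{1/2}=C_\alpha^{1/2}U^*R_\alpha^{-1/2}$. Since
$m_i-m_\alpha=C_*^{1/2}(u_i-u_\alpha)$, it follows that
\[
\|C_\alpha^{-1/2}(m_i-m_\alpha)\|=\|R_\alpha^{-1/2}(u_i-u_\alpha)\|.
\]
By Theorem~\ref{thm:mixture}, $\mu_\alpha$ is the geometric mixture, so the
weighted sum of \eqref{eq:KL} is \eqref{eq:JS}. In the trace class case,
\eqref{eq:dettwo} gives
\[
\log\dettwo(R_\alpha^{-1}R_i)=\log\det R_i-\log\det R_\alpha
-\tr[R_\alpha^{-1}(S_\alpha-S_i)],
\]
which turns \eqref{eq:JS} into \eqref{eq:JStrace}.
\end{proof}

\subsection{Proof of the convergence of the regularized divergence}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Both divergences are unchanged by a common translation, so let $m_1=0$. If
$a\in\ker C_1$, then $\la x,a\ra=0$ almost surely under $\mu_1$, hence under
$\mu_0$, so $C_0a=0$ and $\la m_0,a\ra=0$. Thus both measures live on
$(\ker C_1)^\perp$, and $\ker C_1$ contributes nothing to \eqref{eq:JSreg}. We
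may therefore assume $\ker C_1=\{0\}$ and take $\mu_*=\mu_1$. Let $(u,I-S)$ be
the parameters of $\mu_0$.

\medskip\noindent
\textbf{The exact divergence as a function of $(u,S)$.}
For any $(u,S)\in\Hcal\times\SymHS$, put $(u_0,R_0)=(u,I-S)$ and
$(u_1,R_1)=(0,I)$, define $(u_\alpha,R_\alpha)$ by \eqref{eq:interp}, and set
\[
F(u,S)=\sum_{i=0}^1\frac{w_i}{2}
\Big(\la u_i-u_\alpha,R_\alpha^{-1}(u_i-u_\alpha)\ra
-\log\dettwo(R_\alpha^{-1}R_i)\Big).
\]
By \eqref{eq:KL}, $\JS_{G_\alpha}(\mu_0\|\mu_1)=F(u,S)$. The function $F$ is
continuous for the norm $\|u\|+\|S\|_{\HS}$, because inversion and $\dettwo$ are
continuous and
\[
R_\alpha^{-1}R_0=I-\alpha S,\qquad R_\alpha^{-1}R_1=I+(1-\alpha)S(I-S)^{-1}.
\]

\noindent
\textbf{The regularized divergence is a value of the same function.}
Put $L=(C_1+\gamma I)^{1/2}$ and $K=L^{-1}C_1^{1/2}$. Let
$(\tilde u_0,\tilde R_0)=(Ku,I-KSK)$ and $(\tilde u_1,\tilde R_1)=(0,I)$. Since
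$LK=KL=C_1^{1/2}$,
\[
m_i=L\tilde u_i,\qquad C_i+\gamma I=L\tilde R_iL\qquad(i=0,1).
\]
The operator $L$ is invertible, so $KSK\in\SymHS$. If
$(\tilde u_\alpha,\tilde R_\alpha)$ is formed from these parameters by
\eqref{eq:interp}, then $m_{\alpha,\gamma}=L\tilde u_\alpha$ and
$C_{\alpha,\gamma}=L\tilde R_\alpha L$. Thus $L$ cancels from the mean terms of
\eqref{eq:JSreg}, and
$C_{\alpha,\gamma}^{-1}(C_i+\gamma I)=L^{-1}\tilde R_\alpha^{-1}\tilde R_iL$.
By \eqref{eq:logdet} and similarity invariance,
\[
\JS^\gamma_{G_\alpha}(\mu_0\|\mu_1)=F(Ku,KSK).
\]
Finally, $Ke_j=\kappa_je_j$, where $\kappa_j=(c_j/(c_j+\gamma))^{1/2}$ increases
to $1$ as $\gamma\downarrow0$. By dominated convergence,
\[
\|Ku-u\|^2=\sum_j(1-\kappa_j)^2\la u,e_j\ra^2\to0,\qquad
\|KSK-S\|_{\HS}^2=\sum_{j,l}(1-\kappa_j\kappa_l)^2\la e_j,Se_l\ra^2\to0 .
\]
Hence $F(Ku,KSK)\to F(u,S)$.
\end{proof}

\end{document}
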